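# ALMOST LINEARLY MANY EVALUATIONS MINIMIZE A FINITE M-CONVEX SET FUNCTION WITH POLYNOMIALLY BOUNDED INTEGER VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an M-convex function that is finite on all $r$-subsets of an $n$-set and takes integer values in an interval of length $W$. For every fixed $\varepsilon>0$, a randomized algorithm finds an exact minimizer of $f$, with high probability, using $\mathrm O(n^{1+\varepsilon}W^{\varepsilon})$ function evaluations. For polynomially bounded $W$ the exponent of $n$ is optimal up to $\varepsilon$. By comparison, the greedy algorithm and a single iteration of steepest descent each take quadratically many evaluations. The same bound holds for computing a demand set of an integer-valued gross substitutes valuation at integer prices. Only evaluations are counted; no bound on the remaining computation is claimed.

**Key words.** discrete optimization, M-convex function, valuated matroid, gross substitutes, steepest descent algorithm, query complexity

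**AMS subject classifications.** 90C10, 90C27, 68W20, 68Q25

## 1. Introduction.

A local minimizer of an M-convex function is a global minimizer [9]. Murota [10] analyzed the resulting steepest descent algorithm, which inspects all $\mathrm O(n^2)$ exchanges in each iteration. Scaling algorithms for large domains are due to Shioura [13] and Tamura [14]. Warm starts were studied by Oki and Sakaue [11], and long steps by Oki and Shioura [12]. On $\{0,1\}$-vectors with $r$ ones, the greedy algorithm of Dress and Wenzel [6] uses about $r(n-r)$ evaluations.

For general M-convex functions all these bounds are at least quadratic in $n$, which is also the cost of checking local optimality directly. For gross substitutes valuations with integer values in a range $W$, the decreasing-threshold implementation of the greedy algorithm (cf. [3]) takes $\mathrm O(nW)$ evaluations. This gains nothing once $W\ge n$.

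We show that almost all exchanges can be left uninspected. Suppose that $f$ is finite on all $r$-subsets and integer-valued with range $W$. Then a steepest descent direction, and even a minimizer, can be found with high probability by $\mathrm O(n^{1+\varepsilon}W^\varepsilon)$ evaluations.

The reason is that an improving exchange leaves a trace far from the current point. We construct a cube of bases in which the exchange axiom forces an unusually good value at one end of certain edges. One evaluation at a random vertex then tests many exchanges at once. Constructing such cubes requires the solution of smaller minimization problems. This turns an algorithm of exponent $a$ into one of exponent $2-1/a$, and iteration drives the exponent to one.

Several tools are borrowed: Clarkson's sampling method [5], Occam's razor [4], isolation by random subsets [16], the spread lemma [1, 7], and the choice of a subgraph of maximum power density (see, e.g., [15]).

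We use the following conventions. The ground set $V$ has $n$ elements, $n$ is sufficiently large, and $\ell=\lceil\log_2n\rceil$. Sets are identified with their characteristic vectors. "With high probability" means with failure probability at most $n^{-c}$, for any prescribed constant $c$. Union bounds over polynomially many such events are left implicit. A *$\pi$-random* subset contains each element independently with probability $\pi$.

## 2. M-convex function minimization.

We call the $r$-subsets of $V$ *bases*. A real-valued function $f$ on the bases is M-convex if it has the following property.

(M-EXC) For bases $X,Y$ and $u\in X\setminus Y$, some $v\in Y\setminus X$ satisfies
$$f(X)+f(Y)\ge f(X-u+v)+f(Y+u-v).$$

For $u\in X$ and $v\notin X$ put
$$d_X(u,v)=f(X)-f(X-u+v),\qquad |v|_X=\max_{u\in X}d_X(u,v).$$
For $v\in X$ put $d_X(u,v)=0$ if $v=u$, and $d_X(u,v)=-\infty$ otherwise. The *best exchange problem* asks, for a given $X$ and for every $v\notin X$, for an element $u$ attaining $|v|_X$. Its solution contains a steepest descent direction at $X$.

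THEOREM 2.1. *Fix $\varepsilon>0$. Let $f$ be M-convex, finite on all bases, and integer-valued, and let a bound $W\ge\max(1,\max f-\min f)$ be given. Both the minimization problem and the best exchange problem can be solved, with high probability, by $\mathrm O(n^{1+\varepsilon}W^\varepsilon)$ evaluations of $f$.*

For comparison, let $f(X)=|X\setminus X^*|$ with $X^*$ unknown and $r=\lfloor n/2\rfloor$. The answer carries $\Omega(n)$ bits and an evaluation carries $\mathrm O(\log n)$. Hence $\Omega(n/\log n)$ evaluations are necessary, even with randomization (see also [2]).

COROLLARY 2.2. *Let $f$ be an integer-valued M-convex function on $\mathbf Z^V$ with range at most $W$, a given bound. Suppose that its effective domain consists of the points of a given box with a given component sum, and let $L$ be the sum of the side lengths. Then $\mathrm O(L^{1+\varepsilon}W^\varepsilon)$ evaluations find a minimizer with high probability in $L$.*

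*Proof.* Create one element of type $i$ for each unit of the $i$th side, and evaluate $f$ on the vector of counts. To check (M-EXC), exchange $u$ with an element of its own type in $Y\setminus X$ if there is one. Otherwise apply the exchange axiom of $f$. □

Gross substitutes valuations on $n$ items are the M$^\natural$-concave set functions [8]. After adding a slack coordinate, Corollary 2.2 applies with $L=2n$. It yields a demand set when values and prices are integers and the utility has range at most $W$.

We use (M-EXC) in its familiar Plücker form.

LEMMA 2.3. *Let $u\in X$ and $|S|=r+1$. The maximum of $d_X(u,y)-f(S-y)$ over $y\in S$ is attained at least twice. Consequently, for every base $Y$ and element $v$, the maximum of the numbers*
$$d_X(u,v)\qquad\text{and}\qquad d_X(u,y)+d_Y(y,v)\quad(y\in Y)\tag{2.1}$$
*is attained at least twice.*

*Proof.* Given a maximizer $y$, apply (M-EXC) to $X-u+y$, $S-y$, and $y$ to obtain another. For (2.1) take $S=Y+v$; the case $v\in Y$ is trivial. □

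To *raise* an element $v$ by $\theta$ is to subtract $\theta$ from $f$ on all bases containing $v$. This increases $d_X(u,v)$ by $\theta$ for $v\notin X$. A *minor* is obtained by deleting elements, fixing elements to be in the base, and raising or lowering elements. A minor is again M-convex and finite on all its bases, and evaluating it costs one evaluation of $f$. Fixed elements are omitted from the notation. A base is *optimal in $S$* if it minimizes $f$ among the bases contained in $S$.

LEMMA 2.4. (a) *A base $X\subseteq S$ is optimal in $S$ if and only if $|v|_X\le0$ for all $v\in S$.*

(b) *In that case $|v|_X\le|v|_Y$ for every base $Y\subseteq S$ and every $v$.*

(c) *In that case adding $v$ to $S$ decreases the optimal value by $\max(0,|v|_X)$.*

*Proof.* Part (a) is the local optimality criterion [10, Lemma 2.1], and (b) follows from (2.1). For (c), suppose $d_X(u,v)=|v|_X>0$ and put $Y=X-u+v$. For $w\in S$ we have $d_Y(v,w)\le-|v|_X$. By (2.1), $d_Y(x,w)\le\max\{d_X(x,w),\,d_X(x,v)+d_Y(v,w)\}\le0$ for $x\in X-u$. Thus $Y$ is optimal in $S+v$. □

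## 3. Improvement of the exponent.

For $1<a\le2$ consider the following statement.

(H$_a$) For all constants $c,\varepsilon>0$, both problems can be solved for integer-valued instances with $m\le n$ elements and range at most $n^c$ by $\mathrm O(m^an^\varepsilon)$ evaluations, with high probability in $n$.

The greedy algorithm and direct inspection give (H$_2$).

PROPOSITION 3.1. (H$_a$) *implies* (H$_{2-1/a}$).

*Proof of Theorem 2.1.* After $k$ applications the exponent is $1+1/(k+1)$. This covers $W\le n^{1/\varepsilon}$. For larger $W$ the quadratic algorithms suffice. □

From now on we assume (H$_a$) and call its algorithms the *subroutine*.

Given a base $R$, we call its elements *rows*, the other elements *columns*, and the numbers $d_R(u,v)$ *entries*. A column is *clean* if all its entries are at most zero. A *sieve* is a deterministic program, stored in words of $\mathrm O(\ell)$ bits, that receives a column, makes some evaluations, and accepts or rejects. It is *$g$-sound* if it rejects every column having an entry at least $g$.

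The following proposition is proved in section 4.

PROPOSITION 3.2. *Fix $c$ and $0<\gamma\le1/2$, and put $\Phi^*=n^{(c+3)\gamma}$. Let $f$ be integer-valued with range at most $n^c$. Given $r$ rows and a set $C$ of $N$ clean columns, we can construct with high probability a $1$-sound sieve that accepts all of $C$. It occupies at most $r\Phi^*$ words and makes at most $N\Phi^*$ evaluations in total on $C$. The construction takes $\mathrm O((r+N)^a\Phi^*n^\gamma)$ evaluations.*

The sieve is much shorter than a large set $C$. It must therefore work on other columns too.

LEMMA 3.3. *For integer values, polynomial range, and any fixed $\varepsilon>0$, both problems on $m\le n$ elements with bases of size $r$ can be solved with high probability by $\mathrm O((m+r^a)n^\varepsilon)$ evaluations.*

*Proof.* We first construct a *filter* for a given set of columns. It accepts only clean columns, and the clean columns it rejects make up at most a fraction $\ell^{-2}$ of the set.

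Put $M=\lceil r\Phi^*\ell^4\rceil$. If there are at most $M$ columns, use the subroutine. Otherwise sample $M$ columns without replacement, identify the clean ones by the subroutine, and construct a sieve for them. Run the sieve on all columns, rejecting whenever it exceeds $2\ell^2\Phi^*$ evaluations.

The rejected clean columns make up at most a fraction $\ell^{-2}/2$ of the sample. For a fixed program whose true fraction exceeds $\ell^{-2}$, this has probability at most $\exp(-M/(8\ell^2))$. There are only $2^{\mathrm O(r\Phi^*\ell)}$ programs, so the filter works with high probability. For small $\gamma$ it takes $\mathrm O((m+r^a)n^{\varepsilon/2})$ evaluations.

Next we find a positive entry in every column that has one. Apply the filter and send the rejected columns down a binary tree that repeatedly halves the rows. At each node, filter the arriving columns against the left half, with all other rows fixed. Rejected columns go left and accepted columns go right. At a leaf, evaluate the entry. A column that is never wrongly rejected is either accepted at the start or reaches a positive entry. Thus at least half of the columns are settled, and $\mathrm O(\ell)$ repetitions settle all. The nodes of one level have disjoint rows and disjoint columns, so their total cost obeys the bound for one filter. Lowering each column by its own trial value and using binary search now solves the best exchange problem.

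For minimization, maintain a base $Y$ and find the columns with $|v|_Y>0$. Sample $\mathrm O(r\ell)$ of them, and replace $Y$ by an optimal base in the union of $Y$ and the sample. No new positive columns arise, by Lemma 2.4(b). A union bound over the at most $n^r$ bases shows that the number of positive columns is halved with high probability. After $\mathrm O(\ell)$ rounds $Y$ is optimal. □

*Proof of Proposition 3.1.* Divide a base into $\mathrm O(m^{1-1/a})$ blocks of size at most $\lceil m^{1/a}\rceil$. For best exchanges, apply Lemma 3.3 to each block with the others fixed.

For minimization, replace each block in turn by an optimal base of the minor in which the rest of the current base is fixed. After a replacement, each element $u$ of the new block satisfies $d_X(u,v)\le0$ for all $v$. This persists when a later replacement changes $X$ to $Y$. Indeed, (2.1) gives
$$d_Y(u,v)\le\max\Bigl\{d_X(u,v),\ \max_{y\in Y\setminus X}\bigl(d_X(u,y)+d_Y(y,v)\bigr)\Bigr\}\le0.$$
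The last base is therefore optimal. Each block costs $\mathrm O(mn^\varepsilon)$ evaluations. □

## 4. Construction of a sieve.

We use the polylogarithmic parameters
$$p_0=\ell,\qquad p_{i+1}=p_i^{\lceil20/\gamma\rceil}\quad(0\le i\le9),$$
so that $p_{i+1}^\gamma\ge p_i^{20}$. Multiply $f$ by $n^3$, and write $W=n^{c+3}$ for the new bound on its range.

We construct recursively a $g$-sound sieve that accepts $C$, starting with $g=n^3$. Every call has an integer $g\ge nrN$ and concerns a minor whose columns have all been raised by a common amount. If $N=0$, the sieve rejects everything. If $N\ge1$ and $g>W$, it accepts everything; this is sound because entries in one row differ by at most $W$.

The *load* of a construction is the total size of the instances given to the subroutine, plus the number of direct evaluations. A part of the construction has *cost* at most $\kappa$ if it adds at most $\kappa r$ words to the sieve, $\kappa N$ evaluations on $C$, and $\kappa(r+N)$ to the load. We prove by induction that the total cost is at most
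$$\Phi=\Phi(r,N,g)=p_{10}(rNW/g)^\gamma.\tag{4.1}$$
This implies Proposition 3.2.

### 4.1. Reduction to one step.

Put $\delta=\lfloor g/(4\ell+8)\rfloor$. A column has a *spike* at a row if its entry there is at least $4\delta$ and all its other entries are at most zero.

It suffices to reject spikes. Suppose that $v$ has an entry at least $g$, and let $n_i$ count its entries exceeding $4i\delta$. Since $n\ge n_0\ge\dots\ge n_{\ell+1}\ge1$, some $i\le\ell$ has $n_i\le2n_{i+1}$. Lower all columns by $4i\delta$, keep a $2^{-k}$-random set of rows, where $n_i<2^k\le2n_i$, and fix the other rows. Then $v$ has a spike with probability bounded away from zero, and $C$ remains clean. We try every pair $(i,k)$ $\mathrm O(\ell)$ times, and accept a column only if it is accepted in all these $\mathrm O(\ell^3)$ minors.

In one such minor the sieve keeps a set of *candidate* rows for its input column, initially all rows. It deletes candidates in a sequence of steps, and accepts if none remains. A step must never delete the row of a spike.

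During the construction, let $\Gamma$ be the bipartite graph joining each column of $C$ to its current candidates. Give each row weight $1/r$ and each column weight $1/N$. While $\Gamma$ has edges, choose a set $A$ of rows and a set $B\subseteq C$, of total weight $\sigma$, so as to maximize the number of edges between them divided by $\sigma^{1+2\gamma}$. These edges form a fraction at least $\sigma^{1+2\gamma}/4$ of $\Gamma$.

We may take $B$ to be an initial segment of $C$ when columns are ordered by decreasing number of candidates in $A$, with ties broken by index. The next step stores $A$ and this cutoff. It acts only on input columns that pass the cutoff, and it fixes all rows outside $A$.

Let $\mu$ be the weight on $A\cup B$ divided by $\sigma$. Let $e(A',B')$ be the fraction of the $A$–$B$ edges that join $A'$ to $B'$. By maximality,
$$e(A',B')\le\mu(A'\cup B')^{1+2\gamma}.\tag{4.2}$$
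Deleting one vertex $x$ in (4.2) shows that $x$ carries a fraction at least $\mu(x)$ of the edges.

LEMMA 4.1. *With high probability we can construct a step that deletes no spike and removes a fraction $\varphi\ge1/p_9$ of the $A$–$B$ edges. Apart from at most one recursive call, its cost is at most $\sigma p_9^3$. That call has $r'\le|A|$ rows, $N'\le|B|$ given columns, and a parameter $g'\ge nr'N'$, and*
$$\theta:=\frac{r'N'g}{\sigma^2rNg'}\quad\text{satisfies}\quad\theta^\gamma\le\varphi/\ell^6.\tag{4.3}$$

*Proof of* (4.1). The recursive call costs at most $\sigma\Phi(r',N',g')=\sigma^{1+2\gamma}\theta^\gamma\Phi$. Since $\sigma^2\ge1/(rN)$, the whole step costs at most $2\varphi\sigma^{1+2\gamma}\Phi/\ell^6$. This is at most $8\Phi/\ell^6$ times the fraction of the current edges of $\Gamma$ that it removes. These fractions sum to $\mathrm O(\ell)$, and there are $\mathrm O(\ell^3)$ minors, so the total is below $\Phi$.

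By (4.3), $rN/g$ is at least halved in each call, so the depth is $\mathrm O(\ell)$. Each level raises elements by $\mathrm O(p_3W)$. Hence all ranges remain polynomial, as the subroutine requires. □

The rest of this section proves Lemma 4.1. A step may store names of columns of $B$ and delete all their candidates in $A$, since these columns are clean. We do so for every column that we fix or put into the base $Z$ of section 4.3.

Three cases are immediate, each with $\varphi=1$.

- If $|A|\le p_9$, evaluate all entries in the rows $A$.
- If $|B|\le p_9|A|$, store all of $B$.
- If $\min(\mu(A),\mu(B))<1/p_1$, construct a sieve for $A$ and $B$ recursively with $g'=4\delta$, and delete $A$ whenever it accepts. Here $\theta=\mathrm O(\ell/p_1)$.

Assume that none of these applies. Then every vertex has measure at most $1/p_9$. Call a row *attached* to a set of columns if at least a quarter of its edges to $B$ end in that set. For $1/p_9\le x\le1/p_1$,
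$$\text{the rows attached to a set of measure at most }x\text{ have measure at most }16x^{1+2\gamma}.\tag{4.4}$$
Indeed, any set of such rows, of measure $y$, satisfies $y/4\le(x+y)^{1+2\gamma}$. This is impossible for $x\le y\le2x$. Hence $y<x$, and (4.4) follows.

### 4.2. Fixing elements.

For $Q\subseteq A\cup B$ with $|Q|<|A|$, fix $Q$ and let $R_Q$ be an optimal base of this minor in $A\setminus Q$. Put $\nu_Q(v)=|v|_{R_Q}$ for columns $v\notin Q$, and $\nu_Q(v)=-\infty$ for $v\in Q$.

Apply (2.1) to $X=R_Q\cup Q$ and $u\in R_Q$, noting that $d_X(u,y)\le0$ on $A$ and $d_X(u,y)=-\infty$ on $Q$. Taking $Y=R_{Q'}\cup Q'$ with $Q'\subseteq Q$ shows that $\nu_Q$ is nonincreasing in $Q$. Taking $Y=A$ shows that a spike at a row of $R_Q$ remains a spike with respect to $R_Q$.

Put
$$F=\{v\in B\mid\nu_Q(v)\le-p_3\delta\}.$$
To *lift* a column $v\in B\setminus F$ is to raise it by $2\delta-\nu_Q(v)$, so that its largest entry becomes $2\delta$. For $S\subseteq B\setminus F$, let $\rho(S)$ be the decrease of the optimal value when the lifted columns of $S$ are added to $R_Q$. By Lemma 2.4, $\rho$ is monotone and submodular, and its marginal values $\rho(v\mid S)$ lie in $[0,2\delta]$. Moreover,
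$$\rho(v\mid S)<\delta\ \Longrightarrow\ \nu_{Q\cup S}(v)<\nu_Q(v)-\delta.\tag{4.5}$$
This is trivial for $v\in S$. Otherwise use (2.1) with $X=R_{Q\cup S}\cup S$ and with $Y$ optimal in $R_Q\cup S$ after lifting. Only rows $y$ contribute, and they contribute less than $\delta$.

Put $\pi=|A|/(p_5|B|)$. The *fragility* of $v$ is the probability that $\rho(v\mid S)<\delta$ for an $\ell^2\pi$-random $S\subseteq B\setminus F$.

PROCEDURE FOR CHOOSING $Q$.

S0: Set $Q:=\emptyset$ and $D:=\emptyset$.

S1: Compute $R_Q$ and $F$. If $\mu(F)\ge1/p_2$, stop.

S2: Add to $D$ all columns of $B\setminus F$ of fragility above $1/4$, and none of fragility below $1/8$.

S3: If $\mu(D)>1/p_4$, add $\ell^2$ independent $\ell^2\pi$-random subsets of $B$ to $Q$, set $D:=\emptyset$, and go to S1.

S4: Let $P$ consist of the rows of $R_Q$ attached to $F$ or to $D$. If $\mu(P)\le1/p_6$, stop. Otherwise add $P$ to $Q$ and go to S1.

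Step S2 is carried out with $\mathrm O(\ell)$ samples and calls to the subroutine.

When S3 enlarges $Q$, (4.5) and monotonicity show that, with high probability, $\nu_Q(v)$ has dropped by more than $\delta$ for every $v\in D$ since $v$ joined $D$. This can happen at most $p_3$ times to one column. Hence S3 enlarges $Q$ at most $p_3p_4$ times, and there are $\mathrm O(p_6)$ iterations in all.

The set $F$ only grows, and $D$ only grows between resets. Since $|A\setminus R_Q|=|Q|$, (4.4) gives throughout
$$\mu(A\setminus R_Q)\le16p_2^{-1-2\gamma}+\mathrm O(p_3p_4^{-2\gamma})+\mathrm O(\ell^4p_3p_4/p_5)\le1/p_2.$$

Suppose that the procedure stops in S1. Raise all columns by $p_3\delta$, which leaves $F\setminus Q$ clean. Construct a sieve for $R_Q$ and $F\setminus Q$ with $g'=p_3\delta$, and delete $R_Q$ whenever it accepts. No spike is deleted.

A subset of $F$ with measure between $1/p_2$ and $2/p_2$ carries at least $1/p_2$ of the edges. By (4.2), at most $(3/p_2)^{1+2\gamma}$ of the edges join it to $A\setminus R_Q$. Thus $\varphi\ge1/(2p_2)$, while $\theta=\mathrm O(\ell/p_3)$. Lemma 4.1 holds in this case.

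### 4.3. Labels.

Suppose now that the procedure stops in S4. We work with $Q$ fixed and write $R=R_Q$ and $B'=B\setminus(F\cup D)$. Every column of $B'$ has fragility at most $1/4$. Let $G$ be a fresh $\pi$-random subset of $B\setminus F$.

We use the following form of the spread lemma [7] (see also [1]). *There is an absolute constant $K$ with the following property. Let $H$ be a random subset of a set of size at most $n$, with $\Pr(H\supseteq S)\le\beta^{|S|}$ for all $S$. Then a random subset of density at least $K\beta\log n$ contains a possible value of $H$ with probability at least $1/2$.*

LEMMA 4.2. *Fix a constant $c'$, an integer $m\ge1$, and $U\subseteq B'$ with $|U|>\ell^3m/\pi$. With probability at least $1-2n^{-c'm}$, no $S\subseteq G\cap U$ with $|S|\le m$ satisfies $\rho((G\setminus U)\cup S)=\rho(G)$.*

*Proof.* Let $\mathcal E$ be the family of sets $H$ for which some $S$ with $|S|\le m$ makes $\rho(v\mid H\cup S)=0$ for at least $0.9|U|$ elements $v\in U$. This family is closed upward.

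Condition on $G\setminus U\notin\mathcal E$. A set $S$ as in the lemma then requires $G$ to avoid more than $0.1|U|$ specified elements. Summed over $S$, this has probability at most $(n+1)^me^{-0.1\pi|U|}\le n^{-c'm}$. It therefore suffices to prove $\Pr(G\in\mathcal E)\le2^{-k}$ for $k=c'm\ell$.

Suppose otherwise. Take a maximal set $S_1$ with
$$\Pr(G\supseteq S_1\mid G\in\mathcal E)\ge(2\pi)^{|S_1|}.$$
The left side is at most $2^k\pi^{|S_1|}$, so $|S_1|\le k$. Conditioned on $G\in\mathcal E$ and $G\supseteq S_1$, the set $G\setminus S_1$ satisfies the hypothesis of the spread lemma with $\beta=2\pi$.

Let $H,H'$ be independent $(\ell^2\pi/2)$-random subsets of $B\setminus F$. With probability at least $1/2$ we have $H\cup S_1\in\mathcal E$. In that case there is $U'\subseteq U$, depending only on $H$, with
$$|U'|\ge0.9|U|,\qquad\rho(H\cup U')-\rho(H)\le2\delta(m+k).$$
Otherwise put $U'=\emptyset$. By submodularity,
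$$2\delta(m+k)\ge\sum_{v\in H'\cap U'}\rho\bigl(v\mid H\cup(H'-v)\bigr).$$
For each $v\in U$, the marginal value on the right is at least $\delta$ with probability at least $3/4$. The event $v\in H'$ is independent of this value and of $U'$. Taking expectations gives
$$2(m+k)\ge\tfrac12\ell^2\pi\,(0.45-0.25)|U|>0.1\ell^5m,$$
a contradiction. □

Let $Z$ be an optimal base in $R\cup G$ after lifting, and call its elements *labels*. From now on the columns in $Z$ stay lifted.

Each $v\in B'\setminus Z$ receives the label $t$ that maximizes $d_Z(t,v)$, with ties broken by a fixed order of $Z$. Let $K_t$ be the set of columns with label $t$. The *support* of a row $u\in R$ is
$$\{t\in Z\mid d_Z(t,u)\ge-2\delta\}.$$
For $T\subseteq Z$, let $K(T)=\bigcup_{t\in T}K_t$, and let $J(T)$ be the set of rows whose supports meet $T$.

LEMMA 4.3. *With high probability, $\mu(K(T))\le p_5^2\,\mu(J(T))$ for all $T\subseteq Z$.*

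*Proof.* In this proof all columns of $B\setminus F$ are lifted. Let $T\ne\emptyset$, $J=J(T)$, and $m=|J|$.

We first show $|T|\le m$. The sets $T$ and $R\setminus J$ are disjoint, so otherwise their union contains a set $S$ of size $|R|+1$. Put $w(y)=-f(S-y)$, and let $t$ maximize $w$ on $S\cap T$. Lemma 2.3 with $X=R$ gives $w(u)\le w(t)+2\delta$ for all $u\in S\setminus T$. With $X=Z$ it gives
$$w(t)\le\max_{u\in S\setminus T}\bigl(d_Z(t,u)+w(u)\bigr)<w(t),$$
which is impossible.

Next fix $R\setminus J$, lower the rows of $J$ by one, and let $Y$ be an optimal base of this minor in $J\cup((Z\setminus T)\cap G)$. Let $U$ consist of the columns of $B'\setminus Y$ that have a positive entry with respect to $Y$ in this minor. Then $U$ is determined by the pair $(J,Y)$, and $Z\cap U\subseteq T$.

We claim that $K(T)\subseteq U$. Take $v\in B'\setminus(Z\cup U)$, put $Y'=Y\cup(R\setminus J)$, and undo the lowering. Then $d_{Y'}(y,v)$ is at most $0$ for $y\in Y\setminus J$ and at most $-1$ for $y\in Y\cap J$. By (2.1) with $X=R$, it is at most $2\delta$ for $y\in R\setminus J$. For $t\in T$, the number $d_Z(t,y)$ in these three cases is, respectively, $-\infty$, at most $0$, and less than $-2\delta$. Hence (2.1) gives $d_Z(t,v)<0$. On the other hand, (2.1) gives $2\delta=|v|_R\le2\delta+|v|_Z$. So the label of $v$ is not in $T$, proving the claim.

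The set $S=Z\cap U$ has at most $m$ elements and satisfies $\rho((G\setminus U)\cup S)=\rho(G)$. For each $m$ there are at most $n^{2m}$ possible pairs $(J,Y)$. By Lemma 4.2 and a union bound, $|K(T)|\le\ell^3m/\pi$ for all $T$. Thus $\mu(K(T))\le\ell^3p_5m/|A|\le\ell^3p_5p_1\mu(J)$. □

Call a row *dense* if its support has more than $p_7$ elements. We can find the $p_7+1$ largest numbers $d_Z(t,u)$ of every row by $\mathrm O(p_7\ell)$ best exchange computations, each with all but a $1/(p_7+1)$-random subset of $Z$ fixed. Ties are broken by multiplying $f$ by $n$ and raising the labels by distinct integers in $[0,n)$.

Suppose that $v$ has a spike of height $\lambda\ge4\delta$ at $u\in R$. By (2.1) with $X=Z$ and $Y=R$,
$$d_Z(t,v)=\lambda+d_Z(t,u)\ge2\delta\ \text{ on the support of }u,\qquad d_Z(t,v)<\lambda-2\delta\ \text{ elsewhere}.\tag{4.6}$$
Likewise, clean columns outside $Z$ remain clean with respect to $Z$.

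If the dense rows have measure above $1/p_6$, choose $\mathrm O(\ell|A|/p_7)$ labels that meet all their supports, and fix the rest of $Z$. Construct a sieve for these labels and $B\setminus(Q\cup Z)$ with $g'=2\delta$. Delete the dense rows whenever it accepts. By (4.6) no spike is deleted. We have $\varphi\ge1/p_6$ and $\theta=\mathrm O(\ell^2/p_7)$, so Lemma 4.1 holds in this case as well.

Otherwise we discard some labels. Start with $T=\emptyset$. Call a row of $R$ *good* if it is not dense, is not in $P$, and is not attached to $K(T)$. As long as some $t\notin T$ violates
$$\mu(\text{good rows whose support contains }t)\ge\mu(K_t)/(2p_5^2),\tag{4.7}$$
add it to $T$.

We claim that $\mu(K(T))\le8p_5^2/p_6$ throughout. If this holds before an addition, then the rows that are not good have measure at most $4/p_6$, by (4.4). After the addition we therefore have
$$\mu(J(T))\le4/p_6+\mu(K(T))/(2p_5^2),$$
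and Lemma 4.3 restores the claim.

At the end put $C^*=K(Z\setminus T)$. Then $\mu(C^*)\ge1/(2p_1)$, and (4.7) holds for all $t\notin T$. Every good row has at least a quarter of its edges in $C^*\cup Z$.

### 4.4. Random tests.

Raise the labels by distinct amounts in $[0,1)$ that realize the tie-breaking order. *Normalize* each $v\in C^*$ by raising it until $|v|_Z=0$. The amount is nonnegative, since $v$ is clean. Each element of $Z$ is regarded as having itself as its label.

Let $z\in Z$ have the smallest class $K_z$, so that $\mu(K_z)\le2/p_9$. Call $t$ *active* if $t\notin T$, $t\ne z$, and $K_t\ne\emptyset$.

A *state* is a base $X=\{x_t\mid t\in Z\}$ with $x_t\in K_t+t$ for active $t$ and $x_t=t$ otherwise. For every state and every $v\in Z\cup C^*$,
$$d_X(x_t,v)=0\ \text{ if }v\text{ has label }t,\qquad d_X(x_t,v)<0\ \text{ otherwise}.\tag{4.8}$$
This holds for $X=Z$, and (2.1) shows that changing one $x_t$ preserves it. In particular, all states have the same value of $f$.

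Put $h_X(v)=d_X(z,v)$ and $q=1/p_8$. Let $k$ be the least number of columns having measure at least $q$. Let $\tau(X)$ be the $k$th largest value of $h_X$ on the normalized columns of $C^*$.

Suppose that the states $X$ and $X'$ differ only at $t$. The number
$$\alpha=h_X(x'_t)=h_{X'}(x_t)$$
is finite, because $f$ is finite on all bases. By (2.1), for every $v$, the maximum of
$$h_X(v),\qquad h_{X'}(v),\qquad\alpha+d_X(x_t,v)\tag{4.9}$$
is attained at least twice. Hence, on $Z\cup C^*$, the values exceeding $\alpha$ are the same for $h_X$ and $h_{X'}$. It follows that $\alpha\ge\tau(X)$ if and only if $\alpha\ge\tau(X')$. In this case we call the pair *hot*, and otherwise *cold*. A move along a cold pair changes neither $\tau$ nor any value on $Z\cup C^*$ that is at least $\tau$.

Choose $y_t\in K_t$ uniformly for each active $t$, and declare $t$ *open* with probability $\beta=1/(2p_7)$, all independently. A *random state* takes $x_t\in\{t,y_t\}$ uniformly for open $t$, and $x_t=t$ for the other labels. An active label $t$ is *hot in $X$* if switching $x_t$ between $t$ and $y_t$ gives a hot pair.

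Order the support of each good row $u$ by decreasing $d_Z(t,u)$. We say that $X$ *covers* $u$ if this support has an open label and the first one is hot in $X$.

TESTING STEP FOR AN INPUT COLUMN $v$. The step stores $p_9$ independent random states, drawn with the same $y_t$ and the same open labels. It also stores their thresholds and the rows they cover.

S1: For each stored $X$, evaluate $h_X(v)$ without normalizing $v$. Call $v$ *high* in $X$ if $h_X(v)>\tau(X)$.

S2: Delete the candidate $u$ if at least $\ell^2$ stored states cover $u$ and $v$ is high in fewer than a third of them.

Each test compares one value of $f$ with a stored integer.

LEMMA 4.4. *With high probability, the testing step deletes no spike.*

*Proof.* Let $v$ have a spike at $u$, and let $t$ be the first open label in the support of $u$. By (4.6), $d_Z(t,v)$ is positive and is the largest entry of $v$ at an open label.

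Apply (2.1) to $d_X(x_t,v)$ with $Y=Z$. Labels that are not open contribute $-\infty$. By (4.8), open labels other than $t$ contribute less than $d_Z(t,v)$. Hence $d_X(x_t,v)=d_Z(t,v)>0$ in every random state.

The states covering $u$ are matched into hot pairs by switching $x_t$. By (4.9), at one end of each pair $h_X(v)>\alpha\ge\tau(X)$. Thus, conditioned on covering $u$, a state makes $v$ high with probability at least $1/2$. The deletion has probability $\exp(-\Omega(\ell^2))$. □

LEMMA 4.5. *Over all the random choices, the expected measure of the rows covered by a random state is at least $q/p_7^3$.*

*Proof.* Let $\eta_t$ be the probability that an active label $t$ is hot. The columns of $C^*$ with $h_X(v)\ge\tau(X)$ have measure at least $q$, of which at most $q/2$ lies in $K_z$.

Fix all $x_s$ with $s\ne t$, and call $y\in K_t$ hot if switching between $t$ and $y$ is hot. If $x_t=t$, or if $y_t$ is not hot, then every $v\in K_t$ with $h_X(v)\ge\tau(X)$ is hot. The expected fraction of such $v$ in $K_t$ is therefore at most $2\eta_t$. Thus
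$$\sum_{t\text{ active}}\mu(K_t)\eta_t\ge q/4.\tag{4.10}$$

Now consider the active labels in the support of a good row $u$, in their order. Let $E_t$ be the event that $t$ is the first hot one. On $E_t$ the earlier labels are cold, and switching them does not change which labels are hot. Hence $E_t$ is independent of which earlier labels are open. As there are at most $p_7$ of them,
$$\Pr(t\text{ is hot and no earlier label is open})\ge\Pr(E_t)/2.$$
The event on the left is independent of whether $t$ is open, since being hot is a property of the pair. Summing over $t$ gives
$$\Pr(u\text{ is covered})\ge\frac\beta2\sum_t\Pr(E_t)\ge\frac\beta{2p_7}\sum_t\eta_t,$$
where the sums run over the active labels in the support of $u$. Summing over $u$ and using (4.7) and (4.10), we obtain at least $q/(32p_5^2p_7^2)$. □

*Completion of the proof of Lemma 4.1.* Let $b_i$ be the measure of the rows covered by the $i$th stored state. The high columns of $C^*$ have measure less than $q$, because normalization only raises them. Divide the covered rows into at most $b_i/q+1$ parts of measure at most $2q$. By (4.2), the edges between covered rows and high columns of $C^*$ form a fraction at most $9q^{2\gamma}(b_i+q)$.

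Consider the edges from rows covered at least $\ell^2$ times to $C^*\cup Z$. Count each once for every stored state that covers its row. As a fraction of the $A$–$B$ edges, the total is at least $(\sum_ib_i-\ell^2)/4$. A deleted edge is counted at most $p_9$ times. The column of an undeleted edge lies in $C^*$ and is high on at least a third of the occasions on which the edge is counted. Therefore
$$p_9\varphi\ge\frac14\Bigl(\sum_ib_i-\ell^2\Bigr)-27q^{2\gamma}\sum_i(b_i+q).$$
Since $q^{2\gamma}\le p_7^{-40}$, Lemma 4.5 gives $\mathrm E\,\varphi\ge q^2$.

Make all random choices of this subsection $p_9$ times independently, and keep the outcome that removes the most edges. With high probability it has $\varphi\ge q^2/2\ge1/p_9$, and none of the outcomes deletes a spike. The cost, including sections 4.2 and 4.3, is $\mathrm O(\sigma p_9^2)$. There is no recursive call in this case. This proves Lemma 4.1, and with it Proposition 3.2 and Theorem 2.1. □

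## 5. Discussion.

### 5.1. The effective domain.

Some assumption on the domain is necessary. Suppose that the domain is either $\{X\}$ or $\{X,X-u+v\}$ for an unknown pair $(u,v)$, the second point being better. Minimization is then a search among $r(n-r)$ possibilities, and randomized algorithms also need $\Omega(r(n-r))$ evaluations. In our proof, finiteness is what makes the number $\alpha$ in (4.9) finite.

### 5.2. Real values and running time.

The factor $W^\varepsilon$ comes from the recursive call in section 4.2, which increases $g$ without reducing the size of the instance. We have not determined whether $n^{1+\mathrm o(1)}$ evaluations suffice for arbitrary real values.

The choice of $A$ and $B$ in section 4.1 needs no evaluation of $f$, but we give no efficient procedure for it. The constants also grow rapidly as $\varepsilon$ decreases. Theorem 2.1 thus determines the exponent of the randomized query complexity for polynomially bounded integer values, and leaves a comparably fast implementation open.
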